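# Strategy Selection with Symmetric Side Observations: Long-Horizon Regret Within a Doubly Logarithmic Factor of Optimal on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract—**An advertiser in a vehicular ad-hoc network (VANET) repeatedly rents one of $A$ feasible sets of city blocks. Each choice reveals its own utility and those of its neighbors in a known undirected graph. The utilities lie in $[0,1]$ and are fixed in advance. For a given graph, the known upper and lower regret bounds can differ by a factor of order $\sqrt{\ln A}$. We reduce this gap to $O(\sqrt{\ln\ln A\cdot\ln\ln\ln A})$ on every graph, for long horizons. Let $\alpha$ be the independence number and $H^*$ the total utility of the best fixed strategy. From the sizes of induced subgraphs of bounded degree we define parameters $\beta\le\kappa$, and we give an algorithm with expected regret $O(\sqrt{\kappa H^*}+\alpha\ln(eA/\alpha))$. Conversely, for $\alpha^2\beta\le L\le T$, every algorithm has regret $\Omega(\sqrt{\beta L})$ on some sequence of length $T$ with $H^*\le L$. The lower bound allows utilities that are not additive over blocks. The algorithm is not claimed to be computationally efficient.

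**Index Terms—**Vehicular ad-hoc networks, Mobile advertising, Feedback graphs, Minimax regret.

## I. INTRODUCTION

The roadside units of a vehicular network can deliver advertisements to passing vehicles. In the scheme of [1], a city consists of $N$ blocks, and in each time-batch an advertiser rents one of $A$ feasible sets of blocks, called strategies. Since future traffic is unknown, the strategy has to be learned online.

The main theorem of [1], in the form used in its Eq. (25), bounds the regret of an exponential-weights rule with parameters $\gamma,\eta$ by

$$E[R]\le (e-1)\gamma H^*+\frac{A(1-\gamma-\eta)}{\gamma}\ln A+\eta H^*. \tag{1}$$

After tuning, this is of order $\sqrt{AH^*\ln A}$, and $A$ may be exponential in $N$. The rule of [1] shares observations between strategies that have a block in common, but (1) gains nothing from this. We ask how much such observations are worth for each given family of strategies.

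### A. Related Work

The bound (1) follows the Exp3 analysis [2], whose logarithm was removed in [3]. Side observations along a graph were introduced in [4]; see also [5]. For an undirected graph with self-loops, these works give regret $O(\sqrt{\alpha T\ln A})$ over $T$ rounds, and a lower bound $\Omega(\sqrt{\alpha T})$ for long horizons.

The closest results are [6] and [7]. The authors of [6] improve the upper bound to $O(\sqrt{\alpha T\ln(eA/\alpha)})$. The authors of [7] show that a disjoint union of cliques $C_1,C_2,\dots$ has minimax regret $\Theta\big(\sqrt{T\sum_k\ln(1+|C_k|)}\big)$ for large $T$. This gives bounds for other graphs through clique covers and induced unions of cliques.

The characterization for all horizons in [8] and the small-loss bounds in [9] hold up to logarithmic factors in $A$. In our application $\ln A$ can be of order $N$, so these factors matter. A different model, with a graph on the individual items, is studied in [10].

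### B. Contributions

All results concern a known symmetric observation graph and utilities in $[0,1]$ that are fixed in advance.

1. Up to a universal constant, and for $\gamma$ below an explicit threshold, we replace $A\ln A$ in (1) by a parameter $\kappa=O(\alpha\ln(eA/\alpha))$ (Theorem 1). A version that knows neither $H^*$ nor $T$ is never worse in order than the bound of [6] (Theorem 2).
2. For unrestricted utilities and long horizons, we prove a lower bound on every graph that matches up to $O(\sqrt{\ln\ln A\cdot\ln\ln\ln A})$ (Theorem 3).
3. Both sides improve on the bounds cited above. On almost all graphs, the long-horizon upper bound drops from $\sqrt T\ln A$ to the optimal $\sqrt{T\ln A}$. For the family of all pairs of blocks, the lower bound rises from $\sqrt{NT}$ to the optimal $\sqrt{NT\ln N}$.
4. When overlapping strategies observe each other, every family has regret $O(\sqrt{NH^*}\,\mathrm{polylog}\,N+N^2)$. The bound of [6] can be of order $N\sqrt T$ in this setting.

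The main new tool is a non-separable regularizer built from sparse subgraphs. The square-root regularizer goes back to [3], the estimator and exploration on a dominating set to [4], [5], and the restarting scheme to [2]. Choosing the sampling distribution so that it pays for the variance term is in the spirit of [9], [11].

*Structure of the paper:* Section II defines the model and the graph parameters. Section III gives the algorithm and its regret bounds. Section IV proves the lower bound and works out examples, and Section V lists what remains open.

## II. SYSTEM MODEL

Let $\mathcal A$ be a family of $A\ge2$ nonempty sets of blocks. In time-batch $t=1,\dots,T$, strategy $a$ has normalized utility $g_t(a)\in[0,1]$. The utilities are unknown and fixed in advance. Random traffic that does not react to the advertiser is covered by conditioning on it.

The advertiser chooses $a_t$ and then observes $g_t(a)$ for all $a\sim a_t$. Here $\sim$ is a known symmetric relation with $a\sim a$ for every $a$. Three cases cover the kinds of feedback mentioned in [1]:

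- only the chosen strategy is observed;
- all strategies are observed, through a broadcast of all vehicle densities;
- $a\sim b$ exactly when $a\cap b\neq\emptyset$, as in the virtual reward of [1]. We call this *overlap feedback*.

Every graph arises from overlap feedback, by using one block for each vertex and one for each edge.

As in the proof of (1), the benchmark is the best fixed strategy:

$$H^*=\max_{u\in\mathcal A}\sum_{t=1}^Tg_t(u),\qquad H=\sum_{t=1}^Tg_t(a_t),\qquad R=H^*-H.$$

Let $\alpha_D$ be the largest size of a set $U\subseteq\mathcal A$ in which each member is related to at most $D$ members of $U$, itself included. These are the generalized independence numbers of [12], and $\alpha=\alpha_1$. Put

$$m_i=\frac{\alpha_{2^i}}{2^i},\qquad n=\Big\lfloor\log_2\frac A\alpha\Big\rfloor,\qquad h=\sum_{i=0}^n\frac1{i+1},$$

$$\beta=\max_{0\le i\le n}(i+1)m_i,\qquad \Lambda=\sum_{i=0}^nm_i,\qquad \kappa=\sum_{i=0}^n m_i\ln\frac{e\Lambda}{(i+1)m_i}. \tag{2}$$

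Note that $h\le1+\ln(1+\log_2A)$.

**Lemma 1.** *The sequence $(m_i)_{i\ge0}$ is nonincreasing, and*

$$\max\{\alpha,n+1\}\le\beta\le\Lambda\le\kappa,\qquad \kappa\le2\alpha(n+1),\qquad \kappa\le\Lambda\ln(eh)\le\beta h\ln(eh).$$

*The expression for $\kappa$ does not decrease if $(m_i)$ is replaced, also inside $\Lambda$, by a larger nonincreasing sequence.*

**Proof.** Following [13], split a set attaining $\alpha_{2D}$ by a maximum cut. Each member has at most $2D-1$ other neighbors in the set, and so at most $D-1$ on its own side. Hence $\alpha_{2D}\le2\alpha_D$, and $(m_i)$ is nonincreasing.

It follows that $(i+1)m_i\le\Lambda$ for $i\le n$, which gives $\beta\le\Lambda\le\kappa$. Also $m_0=\alpha$, and $m_n\ge1$ because any $2^n\le A$ strategies form an admissible set.

The function $x\ln(ec/x)$ increases on $(0,c]$. The last claim follows by first enlarging $\Lambda$ and then each $m_i$. Applied to the constant sequence $\alpha$, it gives

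$$\kappa\le\alpha\sum_{i=0}^n\ln\frac{e(n+1)}{i+1}\le2\alpha(n+1).$$

Finally, Jensen's inequality with weights $m_i/\Lambda$ gives $\kappa\le\Lambda\ln(eh)$, and $m_i\le\beta/(i+1)$ gives $\Lambda\le\beta h$. ∎

## III. REGRET-BASED MINIMIZATION

### A. Basic idea

We maximize estimated utility plus a concave regularizer. The regularizer must be strongly curved at strategies that are poorly observed, yet it must have a small range. Curving it equally at all strategies is wasteful. Poorly observed strategies of similar probability form a sparse subgraph, so only a limited number of them can be present at once.

To use this, let $\nu(S)$ be the number of unordered pairs of distinct related strategies in $S$. For $x\in[0,\infty)^{\mathcal A}$ define

$$f_i(x)=\max\Big\{E\big[\,|S|-2^{-i}\nu(S)\big]:\ S\subseteq\mathcal A\text{ random},\ \Pr(a\in S)\le x_a\ \text{for all }a\Big\}. \tag{3}$$

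This is a monotone version of the concave closure of a set function [14]. Let $\mathbf 1_a$ denote the unit vector at $a$.

**Lemma 2.** *The function $f_i$ is concave and nondecreasing, and*

$$0\le f_i(x)\le\min\Big\{\sum_ax_a,\ 2^im_i\Big\}.$$

*If $x_a\le1/2$ and $\sum_{b\sim a}x_b\le2^i/4$, then $f_i(x+\delta\mathbf 1_a)\ge f_i(x)+\delta/2$ for $0\le\delta\le1/2$.*

**Proof.** Concavity follows by mixing feasible random sets. Monotonicity and $0\le f_i(x)\le\sum_ax_a$ are immediate.

Take an inclusion-minimal maximizer of $|S|-2^{-i}\nu(S)$. Each member has fewer than $2^i$ other neighbors in $S$, since otherwise it could be deleted without loss. So the maximum is at most $\alpha_{2^i}=2^im_i$.

For the last claim, take an optimal $S$ for $x$ and let $\pi=\Pr(a\notin S)\ge1/2$. When $a\notin S$, insert $a$ with probability $\delta/\pi$. The new set is feasible for $x+\delta\mathbf 1_a$. Its expected size is larger by $\delta$, and its expected penalty is larger by at most $(\delta/\pi)2^{-i}\sum_{b\sim a}x_b\le\delta/2$. ∎

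### B. Application to strategy selection

Let $\mathcal V$ be the set of integer powers of two in $[1/A,1]$, and put

$$\phi(y)=\frac{y}{8(1+y)},\qquad r_i(P)=\kappa P+\sqrt{(i+1)\kappa P}.$$

With $\phi$ applied coordinatewise, define on the probability simplex

$$\Psi(p)=4\sum_a\sqrt{\frac{p_a}{A}}+256\sum_{i=0}^n\sum_{\lambda\in\mathcal V}\frac{\lambda}{r_i(2^i\lambda)}\,f_i\big(\phi(p/\lambda)\big). \tag{4}$$

Each $f_i$ is the value of a linear program and hence continuous. By Lemma 2 and the concavity of $\phi$, the function $\Psi$ is continuous and strictly concave.

For a distribution $p$ with positive entries, write

$$P_a=\sum_{b\sim a}p_b,\qquad \tau_a=\frac{p_a}{P_a},\qquad i_a=\Big\lfloor\log_2\frac1{\tau_a}\Big\rfloor.$$

Call $a$ *regular* if $p_a>1/A$ and $i_a\le n$. Set

$$\rho_a=\begin{cases}r_{i_a}(P_a)&\text{if $a$ is regular},\\ 1+\kappa P_a&\text{otherwise.}\end{cases}$$

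**Lemma 3.**

*(a) $0\le\Psi\le2600$ on the simplex.*

*(b) $\sum_a\tau_a\rho_a\le6\kappa$ for every positive distribution $p$.*

*(c) For every $w\in\mathbb R^{\mathcal A}$, the maximizer $p$ of $\Theta(\cdot)=\langle w,\cdot\rangle+\Psi(\cdot)$ on the simplex is positive. With $\rho$ computed from $p$, every distribution $p'$ satisfies*

$$\Theta(p')\le\Theta(p)-\sum_a\frac{(p'_a-p_a)^2}{\rho_a(p_a+p'_a)}. \tag{5}$$

**Proof.** (a) The first term of (4) is at most $4$. Fix $i$ and write $P=2^i\lambda$. Lemma 2 gives $\lambda f_i(\phi(p/\lambda))\le\min\{1,Pm_i\}$.

Let $P^-=(i+1)/\kappa$ and $P^+=1/m_i$, so that $P^-\le P^+$. Then

$$\frac{\min\{1,Pm_i\}}{r_i(P)}\le\frac{m_i}{\kappa}\min\Big\{\sqrt{P/P^-},\ 1,\ P^+/P\Big\}.$$

Sum the minimum on the right over all powers of two $P$. The ranges $P\le P^-$, $P^-<P<P^+$ and $P\ge P^+$ contribute at most $3.5$, $1+\log_2(P^+/P^-)$ and $2$, respectively. The double sum in (4) is therefore at most

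$$\frac7\kappa\sum_{i=0}^nm_i\ln\frac{e\kappa}{(i+1)m_i}=7\Big(1+\frac\Lambda\kappa\ln\frac\kappa\Lambda\Big)<10.$$

(b) Fix $i$, and let $K=\{a:i_a\ge i\}$ and $s=\sum_{a\in K}\tau_a$. Charge each edge $\{a,b\}$ inside $K$ to an endpoint $a$ with $P_a\le P_b$. Then $\tau_b\le p_b/P_a$, so the sum of $\tau_a\tau_b$ over these edges is at most $s$.

Include each $a\in K$ in $S$ independently with probability $2^{i-1}\tau_a\le1/2$. By Lemma 2,

$$2^im_i\ge E\big[|S|-2^{-i}\nu(S)\big]\ge2^{i-1}s-2^{i-2}s.$$

Hence $s\le4m_i$.

In both cases of its definition, $\rho_a\le\frac32\kappa P_a+\min\{i_a,n\}+1$. Therefore

$$\sum_a\tau_a\rho_a\le\frac32\kappa+\sum_{i=0}^n\ \sum_{a:\,i_a\ge i}\tau_a\le\frac32\kappa+4\Lambda\le6\kappa.$$

(c) Suppose $p_a=0$, and move a fraction $\delta$ toward the uniform distribution. The square-root term at $a$ gains order $\sqrt\delta$. By concavity, all other terms lose $O(\delta)$. So $p$ is positive.

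Let $v=p'-p$. By optimality, the one-sided directional derivative satisfies $\Theta'(p;v)\le0$. It suffices to bound the gap $\Theta(p)+\Theta'(p;v)-\Theta(p')$ from below by the sum in (5). This gap is the sum of the gaps of the individual terms of (4).

The gap of the square-root term at $a$ is

$$\frac{2\big(\sqrt{p'_a}-\sqrt{p_a}\big)^2}{\sqrt{Ap_a}}\ge\frac{v_a^2}{\sqrt{Ap_a}\,(p_a+p_a')}.$$

If $a$ is not regular, then either $Ap_a\le1$ or $P_a\ge2^{n+1}p_a>Ap_a/\alpha$. In both cases $\sqrt{Ap_a}\le1+\kappa P_a=\rho_a$. This accounts for all non-regular strategies.

Next fix $(i,\lambda)$, and put $x=\phi(p/\lambda)$, $x'=\phi(p'/\lambda)$ and $d_a=\phi'(p_a/\lambda)v_a/\lambda$. Direct calculation gives $x'-x=d-\xi$, where

$$\xi_a=\frac{v_a^2}{8\lambda(1+p_a/\lambda)^2(\lambda+p'_a)}\ge0.$$

Since $x$ is positive, $f_i$ is Lipschitz near $x$. The directional derivative of $f_i(\phi(\cdot/\lambda))$ along $v$ is thus $f_i'(x;d)$. By concavity, $f_i'(x;\cdot)$ is superadditive and $f_i(x')-f_i(x)\le f_i'(x;d-\xi)$. Hence

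$$f_i(x)+f_i'(x;d)-f_i(x')\ \ge\ f_i'(x;\xi)\ \ge\ \sum_a\xi_a\,f_i'(x;\mathbf 1_a). \tag{6}$$

Every summand on the right is nonnegative.

For a regular $a$, take $i=i_a$ and the $\lambda\in\mathcal V$ with $\lambda/2<p_a\le\lambda$. Then $P_a/2<2^i\lambda<2P_a$. Thus $x_a\le1/8$ and $\sum_{b\sim a}x_b\le P_a/(8\lambda)\le2^i/4$, so Lemma 2 gives $f_i'(x;\mathbf 1_a)\ge1/2$. Moreover,

$$\lambda\xi_a\ge\frac{v_a^2}{64(p_a+p'_a)},\qquad r_i(2^i\lambda)\le2\rho_a.$$

After multiplication by its coefficient in (4), the summand of $a$ in (6) is at least $v_a^2/(\rho_a(p_a+p_a'))$. This proves (5). ∎

We can now state the algorithm. Let

$$\gamma_0=\frac{\kappa}{4\alpha(n+1)}\le\frac12,\qquad 0<\gamma\le\gamma_0,\qquad \mu=\frac{\gamma}{14\kappa}.$$

Fix a maximal independent set $I$. It has at most $\alpha$ members, and every strategy is related to one of them. The initial weights are $w(1)=0$.

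**Mixed strategy updating rule:** In batch $t$, let $p$ maximize $\langle w(t),p\rangle+\Psi(p)$, and compute $\tau,\rho$ from $p$. Draw $a_t$ from

$$q_a=(1-\gamma)p_a+2\mu\tau_a\rho_a+\Big(\gamma-2\mu\sum_b\tau_b\rho_b\Big)\frac{\mathbb 1\{a\in I\}}{|I|}. \tag{7}$$

By Lemma 3(b), the large parenthesis is at least $2\mu\kappa$. So $q$ is a distribution.

**Weight updating rule:** With $Q_a=\sum_{b\sim a}q_b$, set

$$w_a(t+1)=w_a(t)+z_a(t),\qquad z_a(t)=\frac{\mu\, g_t(a)\,\mathbb 1\{a\sim a_t\}}{Q_a}. \tag{8}$$

**Theorem 1.** *In the model of Section II, for every $\gamma\in(0,\gamma_0]$, the algorithm (7)–(8) satisfies*

$$E[R]\le\gamma H^*+\frac{C_0\,\kappa}{\gamma},\qquad C_0=36400. \tag{9}$$

**Proof.** Let $W_t=\max_p\{\langle w(t),p\rangle+\Psi(p)\}$, and let $E_t$ denote expectation given the history before batch $t$. We bound the growth of $W_t$ from both sides.

**Upper bound derivation:** We first check that $\rho_az_a\le1/2$. By (7),

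$$Q_a\ge\frac{P_a}2+\frac{2\mu\kappa}\alpha.$$

Also $\mu\kappa\le1/28$ and $\mu(n+1)\le1/(56\alpha)$. For regular $a$, the arithmetic-geometric mean inequality gives

$$2\mu\rho_a\le\frac{P_a}{14}+\frac{P_a}4+4\mu^2(n+1)\kappa\le Q_a.$$

For the other strategies, $2\mu\rho_a\le2\mu+P_a/14\le Q_a$, because $\kappa\ge\alpha$. In both cases $\rho_az_a\le\mu\rho_a/Q_a\le1/2$.

By (5),

$$W_{t+1}-W_t\le\langle z,p\rangle+\sum_a\ \sup_{v\ge-p_a}\Big[z_av-\frac{v^2}{\rho_a(2p_a+v)}\Big].$$

For $v>2p_a$, the bracket is at most $v(z_a-1/(2\rho_a))\le0$. For $v\le2p_a$, it is at most $z_av-v^2/(4\rho_ap_a)\le\rho_ap_az_a^2$.

Now $E_t[z_a]=\mu g_t(a)$ and $E_t[z_a^2]\le\mu^2g_t(a)/Q_a\le2\mu^2g_t(a)/P_a$. Using (7), we obtain

$$E_t[W_{t+1}-W_t]\le\mu\sum_a(p_a+2\mu\tau_a\rho_a)g_t(a)\le\frac{\mu}{1-\gamma}E_t[g_t(a_t)]. \tag{10}$$

**Lower bound derivation:** By Lemma 3(a), for every strategy $u$ and every $s$,

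$$W_{s+1}-W_1\ge\sum_{t=1}^sz_u(t)-2600. \tag{11}$$

Take $s=T$ and let $u$ be the best strategy. Comparing (10) and (11) in expectation gives

$$H^*\le\frac{E[H]}{1-\gamma}+\frac{2600}\mu.$$

Multiplying by $1-\gamma$ and substituting $\mu$ proves (9). ∎

**Theorem 2.** *In the model of Section II, there is an algorithm that knows neither $T$ nor $H^*$ and satisfies*

$$E[R]\le C\big(\sqrt{\kappa H^*}+\alpha(n+1)\big) \tag{12}$$

*for a universal constant $C$. In particular, $E[R]=O\big(\sqrt{\alpha H^*\ln(eA/\alpha)}\big)$.*

**Proof.** Run epochs $j=0,1,\dots$. Epoch $j$ restarts (7)–(8) with $\gamma_j=2^{-j}\gamma_0$. It ends once the utility collected in it reaches $\kappa/\gamma_j^2$, or when time runs out.

Whether batch $t$ belongs to epoch $j$ is known before that batch. So (10) and the identity $E_t[z_u]=\mu g_t(u)$ can be summed over the epoch and combined with (11). Use also $1/(1-\gamma_j)\le1+2\gamma_j$. Given that epoch $j$ starts, its expected regret against the overall best strategy is at most

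$$\frac{C_0\kappa}{\gamma_j}+2\gamma_j\Big(\frac\kappa{\gamma_j^2}+1\Big)\le\frac{(C_0+3)\kappa}{\gamma_j}.$$

Let $J$ be the last epoch that starts. Summing gives $E[R]\le2(C_0+3)\kappa\,E[1/\gamma_J]$.

If $J\ge1$, then epoch $J-1$ was completed, so $H\ge\kappa/(4\gamma_J^2)$. In all cases $1/\gamma_J\le1/\gamma_0+2\sqrt{H/\kappa}$. Jensen's inequality yields

$$E[R]\le2(C_0+3)\Big(4\alpha(n+1)+2\sqrt{\kappa E[H]}\Big).$$

If $E[H]\le H^*$, this proves (12). Otherwise $E[R]<0$. The last claim follows from $R\le H^*$, Lemma 1 and $\min\{x,y\}\le\sqrt{xy}$. ∎

## IV. OPTIMALITY RESULTS

For an integer $L\le T$, let $R^*(L)$ be the minimax expected regret over all sequences $g_1,\dots,g_T\in[0,1]^{\mathcal A}$ with $H^*\le L$. The usual minimax regret is $R^*(T)$.

These utilities need not follow the price formula of [1]. They are sums of block utilities whenever the incidence vectors of the strategies are linearly independent, for example when each strategy has a private block.

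**Theorem 3.** *There are universal constants $c,C>0$ such that, for every graph as in Section II and all $\alpha^2\beta\le L\le T$,*

$$c\sqrt{\beta L}\ \le\ R^*(L)\ \le\ C\sqrt{\kappa L}\ \le\ C\sqrt{h\ln(eh)}\,\sqrt{\beta L}. \tag{13}$$

**Proof.** The upper bounds follow from Theorem 2 and Lemma 1, since $\alpha(n+1)\le\alpha\beta\le\sqrt{\beta L}$.

For the lower bound we hide one slightly better strategy, as in [2], [4], [7]. We then use truncated likelihood ratios, a standard device in sparse detection, to show that no neighborhood carries much evidence about its location.

Let $i$ attain the maximum defining $\beta$, and write $D=2^i$ and $m=m_i$. A set $U\subseteq\mathcal A$ and an integer $k\le L$ are chosen below. Put $\varepsilon=\sqrt{(i+1)/(24k)}$. In both cases we will have $k\ge L/m\ge i+1$, so $\varepsilon<1/2$.

Draw $u$ uniformly from $U$. In the first $L$ batches, the utilities in $U$ are independent Bernoulli variables, with mean $1/2+\varepsilon$ for $u$ and mean $1/2$ for the rest. All other utilities are zero, so $H^*\le L$. The expected regret is at least the expected sum of the gaps between the means of $u$ and $a_t$. It suffices to bound this average from below, since some fixed sequence then has at least as much regret.

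The law of the advertiser's choices is unchanged if the $j$th observation of $a\in U$ is read from a table $X_{a,j}$ drawn in advance. Let $\Pr_a$ be the law when $u=a$, and $\Pr_0$ the law when all entries are fair. Define

$$Z_a=\prod_{j=1}^k\big(1+2\varepsilon(2X_{a,j}-1)\big).$$

Under $\Pr_0$ these variables are independent, have mean one, and satisfy

$$E_0[Z_a^2]=(1+4\varepsilon^2)^k\le e^{(i+1)/6}\le(2D)^{1/4}. \tag{14}$$

If an event $F$ depends on row $a$ only through its first $k$ entries, then $\Pr_a(F)=E_0[Z_a\mathbb 1_F]$.

**Case $m<1500$:** Take $U=\mathcal A$ and $k=L$. Let $F_a$ be the event that $a$ is chosen in more than half of the first $L$ batches. These events are disjoint. By Cauchy–Schwarz, (14) and $2D\le A^2$,

$$\frac1A\sum_a\Pr\nolimits_a(F_a)\le\sqrt{\frac{(2D)^{1/4}}A}\le2^{-1/4}.$$

The regret is at least $(1-2^{-1/4})\varepsilon L/2$. This is $\Omega(\sqrt{\beta L})$, because $\beta<1500(i+1)$.

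**Case $m\ge1500$:** Let $U$ attain $\alpha_D$, so that $|U|=mD$. Take $k=\lceil700L/m\rceil$. Since $L\ge m$, we have $k\le701L/m\le L/2$. Put

$$M=10\sqrt D,\qquad \tilde Z_a=Z_a\mathbb 1\{Z_a\le M\},\qquad Y_b=\sum_{a\in U,\ a\sim b}\tilde Z_a\quad(b\in U).$$

Let $G_a$ be the event that $Z_a\le M$ and that $Y_b\le42D$ for every $b\in U$ with $b\sim a$.

By (14), $\Pr_a(Z_a>M)\le E_0[Z_a^2]/M\le1/8$. Under $\Pr_a$, the term of $a$ in $Y_b$ is at most $M$. The other terms are at most $D$ independent variables in $[0,M]$, each with mean at most one. Since $e^x\le1+2x$ on $[0,1]$,

$$\Pr\nolimits_a(Y_b>42D)\le\exp\Big(1+\frac{2D}M-\frac{42D}M\Big)=e^{1-4\sqrt D}.$$

There are at most $D$ relevant $b$, and $De^{1-4\sqrt D}\le e^{-3}<1/8$. Hence $\Pr_a(G_a^c)\le1/4$.

Now let $F_a$ be the event that $a$ is observed at least $k$ times in the first $L$ batches, and that at least $k/2$ of its first $k$ observations come from choices in $U$. Both $F_a$ and $G_a$ depend on row $a$ only through its first $k$ entries.

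On $F_a\cap G_a$, at least $k/2$ batches $t\le L$ satisfy $a_t\in U$, $a_t\sim a$ and $Y_{a_t}\le42D$. Summing $\tilde Z_a$ over these pairs $(a,t)$ gives, on every outcome,

$$\frac k2\sum_{a\in U}\tilde Z_a\mathbb 1_{F_a\cap G_a}\le42DL.$$

Taking $E_0$ and changing measure, we obtain

$$\frac1{|U|}\sum_{a\in U}\Pr\nolimits_a(F_a)\le\frac14+\frac{84L}{km}\le\frac38.$$

If $F_u$ fails, there are two possibilities. Either $u$ is chosen fewer than $k\le L/2$ times, and the gaps sum to at least $\varepsilon L/2$. Or more than $k/2$ choices lie outside $U$, and the gaps sum to at least $k/4$. The regret is therefore at least

$$\frac58\min\Big\{\frac{\varepsilon L}2,\ \frac k4\Big\}.$$

Finally, $\varepsilon L\ge\sqrt{\beta L/(24\cdot701)}$ and $k\ge L/\alpha\ge\sqrt{\beta L}$. ∎

In the following examples, statements about $R^*(L)$ assume $L\ge\alpha^2\beta$.

**Any family with overlap feedback:** Let $U$ attain $\alpha_{2^i}$ with $i\le n$, so that $|U|\ge2^i$. Each block lies in at most $2^i$ members of $U$. Their mean size $s$ thus satisfies $1\le s\le N/m_i$. Subadditivity of entropy, applied to a uniform member of $U$, gives

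$$i\ln2\le\ln|U|\le s\ln(eN/s)\le\frac N{m_i}\ln(eN).$$

Hence $\beta\le N(1+\log_2(eN))$. Also $\alpha,n\le N$. For $N\ge3$ and every horizon, Lemma 1 and Theorem 2 give

$$E[R]=O\Big(\sqrt{NH^*\ln\ln N}\,\ln N+N^2\Big).$$

For the family of all nonempty sets, (1) is exponential in $N$ and the bound of [6] is of order $N\sqrt T$. The family of single blocks has $\beta=N$, so the factor $\sqrt N$ is necessary even for additive utilities.

**Almost all graphs:** Choose a graph on $A$ vertices uniformly at random, and let $b=32\ln A+1$. By Hoeffding's inequality, a given set of $s$ vertices has edge density below $1/4$ with probability at most $e^{-s(s-1)/16}$. By a union bound, with probability $1-o(1)$ this happens for no set with $s\ge b$.

In that case $\alpha_D\le\max\{b,4D\}$. So $n+1=\Theta(\ln A)$ and $m_i\le4+b2^{-i}$. These upper bounds sum to some $\bar\Lambda=O(\ln A)$, and Lemma 1 gives

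$$\kappa\le\sum_{i=0}^n4\ln\frac{e\bar\Lambda}{4(i+1)}+\sum_{i=0}^nb2^{-i}\ln\frac{e\bar\Lambda2^i}{b}=O(\ln A).$$

Since $\beta\ge n+1$, we get $R^*(L)=\Theta(\sqrt{L\ln A})$, the same order as with full information. Such graphs have $\alpha=\Theta(\ln A)$, so [6] gives only $O(\sqrt T\ln A)$.

**All pairs of blocks:** Under overlap feedback, $A=\binom N2$, $\alpha=\lfloor N/2\rfloor$, and each pair overlaps $2N-3$ pairs. Choose $j$ with $2N\le2^j<4N$. Then $j\ge n$ and $m_n\ge m_j\ge(N-1)/8$. So $\beta$ and $\kappa$ are both of order $N\ln N$, and

$$R^*(L)=\Theta(\sqrt{NL\ln N}).$$

The cliques of an induced disjoint union use disjoint sets of blocks, so they satisfy $\sum_k\ln(1+|C_k|)=O(N)$. The lower bounds from independent sets or induced cliques therefore reach only $\sqrt{NT}$.

**Cliques of many sizes:** For $j=1,\dots,J$, take $2^{J-j}$ disjoint cliques of size $2^{2^j}$. Then

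$$m_i=\sum_{j=1}^J2^{J-j}\min\{1,2^{2^j-i}\}.$$

Splitting the sum at $2^j=i/2$ shows that $\beta=\Theta(2^J)$, while $h=\Theta(J)$. The theorem of [7] quoted in Section I gives $R^*(T)=\Theta(\sqrt{\beta hT})$ for large $T$. Hence the factor $\sqrt h$ in the last bound of (13) cannot be removed.

More generally, every clique cover gives $\alpha_D\le\sum_k\min\{D,|C_k|\}$, and so $\Lambda=O(\sum_k\ln(1+|C_k|))$. Our leading term can thus exceed the clique-cover bound of [7] by a factor of at most $O(\sqrt{\ln(eh)})$.

## V. CONCLUSION

For known symmetric side observations and arbitrary utilities in $[0,1]$ fixed in advance, the sizes of sparse induced subgraphs determine the long-horizon minimax regret of every graph up to $O(\sqrt{\ln\ln A\cdot\ln\ln\ln A})$. The upper bound keeps the dependence on $H^*$ of (1) and needs no knowledge of $H^*$.

The constants are large and were not optimized. The algorithm uses the numbers $\alpha_D$ and the linear programs (3), which have exponentially many variables. An efficient implementation and a characterization up to constant factors on every graph remain open.
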